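# Tight Query and Time Bounds for Individually Fair Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An individually fair dendrogram dominates a given metric and stretches the distance from each point to its $k$ nearest neighbors by a bounded factor, called the slack. Maity and Das introduced this model and asked for scalable approximation algorithms. We determine how fast such algorithms can be. In a general metric, estimating the minimal slack within a factor $\gamma\le n/\mathrm{polylog}\,n$ takes $\tilde\Theta\big(n^2/(\gamma\min\{k,\gamma\})\big)$ distance queries. In Euclidean space of logarithmic dimension, a $\gamma$-approximate dendrogram can be built in time $\tilde O(n+n^2/\gamma^2)$. Under the Orthogonal Vectors Hypothesis, this exponent is optimal whenever $k\ge2$ and $k\gamma\le n^{1-\Omega(1)}$, even on inputs promised to admit slack $2$. For constant $k\ge2$, the best factor attainable in near-linear time is therefore $n^{1/2\pm o(1)}$, although $O(\sqrt{\log n})$ is attainable when all pairs are constrained.

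## 1 Introduction

A hierarchical clustering arranges a dataset in a dendrogram, whose merge heights form an ultrametric. Few metrics are close to ultrametrics, so some nearby points must usually merge far above their true distance. Maity and Das [12] treat this as a question of *individual fairness*. They require that no distance shrink, and that the distances from each point to its $k$ nearest neighbors grow by a factor of at most $\alpha$. The least feasible factor is the *minimal slack* $\alpha^\star(d,k)$.

Their agglomerative algorithm has a stated running time of $O(n^3k)$ and no approximation guarantee, and they measure the slack of large datasets on small subsamples. They leave open the complexity of feasibility and the existence of scalable approximations. The exact problem can be solved in quadratic time by a classical algorithm [10]. We ask how much accuracy must be given up to go below quadratic cost.

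When all pairs are constrained, the loss is small: Euclidean inputs admit an $O(\sqrt{\log n})$-approximation in near-linear time [7]. We show that constraining only nearest neighbors makes the problem polynomially harder.

Section 4 contains the lower bounds. In Proposition 2, we construct two metric spaces, one of linear slack and one of polylogarithmic slack, whose random subsamples of size $\tilde\Omega(n/k)$ are statistically indistinguishable. Theorem 3 turns them into an unconditional lower bound against adaptive algorithms. Theorem 4 gives a conditional lower bound on running time in Euclidean space, both for estimating the slack and for finding a dendrogram. Section 5 gives matching algorithms.

Our contributions are the following.

- The query complexity of estimating $\alpha^\star(d,k)$ within a factor $\gamma$ is $\tilde\Theta\big(n^2/(\gamma\min\{k,\gamma\})\big)$, for every $k$ and every $\gamma\le n/\mathrm{polylog}\,n$ (Theorems 3 and 8).
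- For Euclidean inputs with $k\approx n^\kappa$ and $\gamma=n^\theta$, the optimal time exponent is $\max\{1,2-2\theta\}$ when $\kappa+\theta<1$, assuming the Orthogonal Vectors Hypothesis (Theorems 4 and 5).
- The exponent drops to $1$ when $\kappa+\theta>1$ (Corollary 7). For example, with $k=n^{0.9}$, the factor $n^{0.09}$ requires time $n^{1.82-o(1)}$, while the factor $n^{0.11}$ takes near-linear time.

## 2 Related Work

**Ultrametric fitting.** Farach, Kannan and Warnow [10] fit an ultrametric between given lower and upper bounds in $O(n^2)$ time. For $k=n-1$, subquadratic Euclidean approximations appear in [7, 6, 4]. In particular, Bathie and Lagarde [4] obtain factor $c$ in time $\tilde O(n^{1+1/c})$. The closest lower bounds are due to Cohen-Addad, Karthik and Lagarde [7]. Under the Strong Exponential Time Hypothesis (SETH), they exclude subquadratic estimation below factor $3/2$ in $\ell_\infty$. Under a separate average-case hypothesis, they exclude near-linear time for some factor close to $1$ in $\ell_2$. Our lower bound, for local constraints, reaches polynomial factors in $\ell_2$ and also covers the search problem.

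**Sublinear algorithms and local embeddings.** Query bounds are known for the total length of the $k$-nearest-neighbor graph [8], for the cost of single linkage [14], and for testing ultrametricity [3]. These are aggregate quantities, whereas a few points can determine the slack. The local embeddings of [1] may contract distant pairs, which domination forbids.

**Techniques.** Our switches resemble the two-track parity gadgets of streaming lower bounds [16]. We nest them across scales at a constant overhead in size. Encoding orthogonality by distances is standard [2], and our halving argument follows Selman's treatment of selective sets [15]. The algorithms use grid shifting [11] and the random partitions of [5], with the summation over scales from [9, 13].

## 3 Problem Setup

Let $(V,d)$ be an $n$-point metric space and let $1\le k<n$. Write $B(x,r)$ for the closed ball and $N_k(x)$ for the $k$ nearest neighbors of $x$, excluding $x$. Ties are resolved by a fixed order, and our results hold for every such order. We use the one-sided, multiplicative formulation of [12].

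**Definition 1 (Neighbor Graph).** The graph $H$ joins $x$ and $y$ if $y\in N_k(x)$ or $x\in N_k(y)$. Its edges of length at most $t$ form $H_t$.

**Definition 2 (Minimal Slack [12]).** An ultrametric $u$ *dominates* $d$ if $u\ge d$ on all pairs. Its *slack* is $\max_{xy\in H}u(x,y)/d(x,y)$. The least slack of a dominating ultrametric is $\alpha^\star=\alpha^\star(d,k)$.

**Definition 3 (Approximation).** A *$\gamma$-estimate* is a number $\hat\alpha$ with $\hat\alpha\le\alpha^\star\le\gamma\hat\alpha$. A *$\gamma$-approximate dendrogram* represents a dominating ultrametric of slack at most $\gamma\alpha^\star$.

Randomized algorithms must succeed with probability $2/3$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. In the *query model*, an algorithm adaptively requests distances $d(x,y)$. We study only estimation in this model, since producing a dendrogram may require finding one very close pair hidden in a uniform metric. A *Euclidean input* consists of $n$ distinct points in dimension $m=O(\log n)$, with $O(\log n)$-bit integer coordinates.

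**Definition 4 (Span).** The *span* of a path is the distance between its ends divided by the length of its longest edge.

The following lemma is implicit in [10].

**Lemma 1 (Span Formula).** *The minimal slack equals the largest span of a path in $H$.*

*Proof.* Let $u$ dominate $d$ with slack $\alpha$. A path in $H$ from $x$ to $y$ with longest edge $t$ gives $d(x,y)\le u(x,y)\le\alpha t$.

Conversely, let $A$ be the largest span. Let $t^*(x,y)$ be the least $t$ for which $H_t$ connects $x$ and $y$, or $\infty$ if there is none. Then $\min\{At^*,\operatorname{diam}V\}$ is a dominating ultrametric of slack at most $A$. ∎

A minimum spanning forest of $H$ determines $t^*$, so an optimal dendrogram can be computed from the distances in $O(n^2)$ time.

**Range of the slack.** Two statements in [12] would bear on our questions, and both need correction.

- Theorem 3 there asserts $\alpha^\star=O(\log n)$. The points $1,\dots,n$ on a line have $\alpha^\star=n-1$ for $k\ge2$, by Lemma 1. The tree embedding bound of [9] holds only in expectation.
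- Theorem 1 there bounds $\alpha^\star$ below by the ratio of the distances from a point to two mutual neighbors. The three-point ultrametric with distances $1,R,R$ and $k=2$ has ratio $R$ and slack $1$.

We use neither statement.

## 4 Lower Bounds

### 4.1 Indistinguishable Spaces with Different Slack

We build two spaces from parallel tracks along a line. In one space, a single track runs from end to end. In the other, the tracks at each scale take turns and overlap only in short intervals. A sparse sample cannot tell which track continues through an overlap.

Fix integers $\lambda\ge3$ and $1\le h\le\lambda$, and a positive multiple $T$ of $\lambda^{h+2}$. A *position* is an integer $0\le x<T$. Put $\phi(x)=x+x^2/(2T)$. The increments of $\phi$ lie in $(1,2)$ and strictly increase. On pairs $(x,\sigma)$ with $\sigma\in\{0,1\}^h$, define the metric

$$d\big((x,\sigma),(x',\sigma')\big)=\max\Big\{|\phi(x)-\phi(x')|,\ \max_{1\le i\le h}\lambda^i|\sigma_i-\sigma'_i|\Big\}.$$

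An *$i$-block* is an interval of positions $[j\lambda^i,(j+1)\lambda^i)$. For $1\le i\le h$, an *$i$-switch* is the first $(i+1)$-block of an $(i+2)$-block. Let $\pi_i(x)=\lfloor x/\lambda^{i+2}\rfloor\bmod2$, and define

$$\begin{aligned}
X_1&=\{(x,\sigma):\ \sigma_i=0\text{ whenever $x$ is in no $i$-switch}\},\\
X_0&=\{(x,\sigma):\ \sigma_i=\pi_i(x)\text{ whenever $x$ is in no $i$-switch}\}.
\end{aligned}$$

The two spaces have equally many points over each position. A position is in an $i$-switch exactly when its base-$\lambda$ digit of weight $\lambda^{i+1}$ is zero. Averaging over the digits shows that their common size is

$$M=T(1+1/\lambda)^h\in[T,eT].$$

Within an $h$-block, at most two of these $h$ digits are fixed. Hence at most $4e\lambda^h\le11\lambda^h$ points lie over any $h$-block.

A *union* is a metric space made of disjoint pieces, each a copy of $X_0$, a copy of $X_1$, or a single point. Points in different pieces are at distance $2T$, which exceeds the diameter of every piece.

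**Proposition 2 (Indistinguishable Spaces).**

*(a) A union with a piece $X_1$ has $\alpha^\star\ge(T-1)/2$ for every $k$.*

*(b) If $\lambda^h>2k$ or $T=\lambda^{h+2}$, then a union with no piece $X_1$ has $\alpha^\star\le4\lambda^3$.*

*(c) Let $s\le T/(22\lambda^h)$. The distance matrices of the first $s$ points in uniformly random orderings of $X_0$ and of $X_1$ are within total variation distance $T2^{-\lambda}$.*

*Proof.* (a) For $x\ge1$, the unique nearest neighbor of $(x,0)$ is $(x-1,0)$. These edges form a path of span at least $(T-1)/2$.

(b) A path that changes pieces has span at most $1$. So consider a path of $H$ inside a copy of $X_0$, with longest edge $t\ge1$.

Suppose $\lambda^{i-1}\le t<\lambda^i$ for some $1\le i\le h$. Then $\sigma_i,\dots,\sigma_h$ are constant along the path, and each step changes the position by less than $\lambda^i$. The positions at which $X_0$ allows a given value of $\sigma_i$ form intervals of between $\lambda^{i+1}$ and $\lambda^{i+2}+\lambda^{i+1}$ positions. Consecutive intervals are separated by $\lambda^{i+2}-\lambda^{i+1}>\lambda^i$ positions. The path therefore stays over one interval, and its ends are within $4\lambda^{i+2}\le4\lambda^3t$.

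It remains to treat $t\ge\lambda^h$. If $T=\lambda^{h+2}$, the span is at most $2T/t\le2\lambda^2$. If $\lambda^h>2k$, this case does not occur. Indeed, the position of any point lies in an interval of more than $k$ positions that allow its value of $\sigma_h$. The point thus has $k$ other points within distance $\max\{2k,\lambda^{h-1}\}<\lambda^h$.

(c) The sequence of sampled positions has the same law in both spaces. Call it *sparse* if, for every $i$, every $i$-switch contains an $i$-block with no sampled position. An $i$-switch consists of $\lambda$ $i$-blocks, each lying under at most $11\lambda^h$ points. A union bound over the sample indices hitting these blocks shows that all are hit with probability at most

$$\frac{s(s-1)\cdots(s-\lambda+1)}{M(M-1)\cdots(M-\lambda+1)}\,(11\lambda^h)^\lambda\le\Big(\frac{11\lambda^hs}{M}\Big)^\lambda\le2^{-\lambda}.$$

There are at most $T$ switches, so the sequence is sparse except with probability $T2^{-\lambda}$.

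Fix a sparse sequence, and choose an empty $i$-block in each $i$-switch. For a sampled position $x$, put $f_i(x)=1-\pi_i(x)$ if $x$ lies in an $i$-switch to the left of its chosen block. Otherwise put $f_i(x)=\pi_i(x)$. The map

$$(x,\sigma)\mapsto(x,\sigma\oplus f(x))$$

is a bijection from the points of $X_1$ over sampled positions to those of $X_0$.

The function $f_i$ changes value only across a chosen $i$-block. So $f_i(x)\ne f_i(x')$ implies $|x-x'|>\lambda^i$, and then coordinate $i$ does not affect the distance. The map is therefore an isometry. Given the positions, each sample is uniform among the sequences of distinct points over those positions. Hence the two conditional laws of the distance matrix coincide. ∎

With $\lambda\approx2\log_2T$, a subsample of $\tilde\Omega(T/k)$ points therefore cannot distinguish slack $O(\log^3T)$ from slack $\Omega(T)$.

### 4.2 Necessary Queries in General Metrics

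We now hide one copy of $X_1$ among many copies of $X_0$. To recognize a copy, an algorithm must collect many of its points, and each point takes many queries to find.

**Theorem 3 (Query Lower Bound).** *There is $c>0$ such that the following holds for all large $n$, all $1\le k<n$, and all $1\le\gamma\le cn/\log^4n$. Every randomized algorithm that computes a $\gamma$-estimate makes at least*

$$\frac{c\,n^2}{\gamma\min\{k,\gamma\}\log^6n}$$

*queries in the worst case.*

*Proof.* Let $\lambda=\lceil2\log_2n\rceil$, and let $T$ be the least power of $\lambda$ with $T\ge10\lambda^3\gamma$. Let $h$ be the least positive integer with $\lambda^h>2k$ or $\lambda^{h+2}=T$. Then $\lambda^{h+2}$ divides $T$, and

$$T\le10\lambda^4\gamma,\qquad\lambda^h\le10\lambda^2\min\{k,\gamma\}.$$

For small $c$ we have $eT\le n$, which also gives $h\le\lambda$. Put

$$r=\lfloor n/M\rfloor\ge1,\qquad s=\lfloor T/(22\lambda^h)\rfloor\ge\lfloor\lambda^2/22\rfloor.$$

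Since $r^2s=\Omega\big(n^2/(T\lambda^h)\big)$, it suffices to prove that $\Omega(r^2s)$ queries are needed.

Let $\mathcal D_0$ be the union of $r$ copies of $X_0$ and $n-rM$ single points. The single points have fixed labels, and the remaining labels are assigned uniformly at random. Define $\mathcal D_1$ in the same way, with $X_1$ as the first copy. By Proposition 2, a correct $\gamma$-estimate is at most $4\lambda^3$ on $\mathcal D_0$ and exceeds $4\lambda^3$ on $\mathcal D_1$.

Set $j=\lfloor rs/100\rfloor\ge1$. By averaging over random bits, it suffices to show that no deterministic algorithm with $Q\le jr/(100e^3)$ queries distinguishes the two distributions with advantage $1/3$.

Call a query a *hit* if its two distinct labels lie in one copy. A hit is *new* if earlier hits do not already connect its labels. A label is *exposed* once it takes part in a hit. The number of exposed labels is at most twice the number of new hits.

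**Few labels are exposed.** Under $\mathcal D_0$, condition on the *type* of every label, meaning the point of $X_0$ that it represents. The $r$ labels of each type are then assigned to the copies by a uniform bijection, independently across types.

Given the types, the times of the first $j$ new hits determine the run up to the last of those times. Indeed, a query is a hit exactly when it occurs at one of those times or its labels are already connected. The answer to a hit is determined by the types, and every other answer is $2T$.

Thus each of the $\binom Qj$ sets of times determines at most one forest of $j$ new hits. If this forest has $v\le2j$ vertices, it has $v-j$ components. There are $r^{v-j}$ ways to assign copies to the components. Each assignment occurs with probability at most $(e/r)^v$, because $r(r-1)\cdots(r-i+1)\ge(r/e)^i$ for $i\le r$. Therefore

$$\Pr[\text{at least $j$ new hits}]\le\binom Qj\Big(\frac{e^2}r\Big)^j\le\Big(\frac{e^3Q}{jr}\Big)^j\le\frac1{100}.$$

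Outside this event, at most $rs/50$ labels are exposed. The copies are exchangeable under $\mathcal D_0$. So the first copy has more than $s$ exposed labels with probability at most $1/100+1/50$.

**Coupling.** Use the same partition of the labels into copies in both distributions, and the same labeling of copies $2,\dots,r$. For the first copy, draw a uniform ordering of $X_0$ or $X_1$, respectively. Assign its elements to the labels of that copy in order of exposure. This produces the correct law, since no answer depends on where an unexposed label lies within its copy.

By Proposition 2(c), the orderings can be coupled so that their first $s$ elements have the same distance matrix, except with probability $T2^{-\lambda}\le1/n$. The two runs then agree unless the $\mathcal D_0$ run exposes more than $s$ labels of the first copy. The advantage is at most $3/100+1/n<1/3$. ∎

For constant $k$, this rules out $n^{1-\Omega(1)}$ queries even when the permitted error is a factor $n^{0.99}$.

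### 4.3 Necessary Time in Euclidean Space

The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\delta>0$ there is a constant $C$ with the following property. Given $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ of size $N$, with $D\le C\log N$, no randomized $O(N^{2-\delta})$-time algorithm decides whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. OVH follows from randomized SETH [17].

**Theorem 4 (Euclidean Lower Bound).** *Assume OVH. Fix $\delta>0$, $\kappa\ge0$ and $0\le\theta<1/2$ with $\kappa+\theta<1$. Let $\gamma=n^\theta$, and let $k=k(n)$ be efficiently computable with $2\le k=O(n^\kappa)$. No randomized algorithm performs either of the following tasks on Euclidean inputs in time $O(n^{2-2\theta-\delta})$:*

1. *computing a $\gamma$-estimate;*
2. *computing a dominating dendrogram of slack at most $2\gamma$, under the promise $\alpha^\star\le2$.*

*Proof.* We may assume $\delta<1-2\theta$. Given $\mathcal A$ and $\mathcal B$, append zeros so that $D+1=\omega^2$ for an integer $\omega\ge2$. Replace each $a$ by $(a,\mathbf 0)$ and each $b$ by $(b,\mathbf 1-b)$. Inner products are unchanged, and now $\|a\|^2\le D=\|b\|^2$. Put

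$$\varepsilon=\frac1{100\omega},\qquad n=\big\lceil(20N)^{1/(1-\theta)}\big\rceil,\qquad T=\lceil3\gamma\rceil.$$

Choose $c_1,\dots,c_n\in\{\pm q^{-1/2}\}^q$ with pairwise inner products in $[-1/4,1/4]$, where $q=O(\log n)$ is a perfect square. Random signs succeed with probability at least $1-1/n$.

**Construction.** Let $\mathcal A_0$ and $\mathcal A_1$ be nonempty sublists of $\mathcal A$. We work in $\mathbb R\times\mathbb R^q\times\mathbb R^q\times\mathbb R\times\mathbb R^{2D}$. For $0\le i\le T$, *clump* $i$ consists of $k$ *hubs* $z_{i,j}$ and $N$ *leaves* $y_{i,j}$. For $0\le i<T$, *layer* $i$ consists of *connectors* $x_{i,j}$. Their coordinates are

$$\begin{aligned}
z_{i,1}&=(4i+\varepsilon^2,\ 0,\ 0,\ 5\varepsilon,\ 0),\\
z_{i,j}&=(4i+\varepsilon^2,\ 0,\ \omega\varepsilon^2c_j,\ 5\varepsilon,\ 0)&&(2\le j\le k),\\
y_{i,j}&=(4i-\varepsilon^2,\ 0,\ 3\varepsilon c_j,\ 4\varepsilon,\ -\varepsilon^2b_j)&&(b_j\in\mathcal B),\\
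x_{i,j}&=(4i+2,\ 3c_j,\ 0,\ 0,\ \varepsilon^2a_j)&&(a_j\in\mathcal A_{i\bmod2}).
\end{aligned}$$

For large $N$, there are at most $9\gamma N+5\gamma k\le n$ points. Repeat entries in the list used for layer $0$, with fresh indices $j$, to obtain exactly $n$. Scaling by $\sqrt q/\varepsilon^2$ gives a Euclidean input.

**Neighbors within a clump.** The distances inside a clump are as follows.

- Two hubs are at a distance in $[0.01\varepsilon,0.016\varepsilon]$.
- A leaf and a hub are at a distance in $(3.1\varepsilon,3.2\varepsilon)$. Their difference is $(0,0,3\varepsilon c_j,-\varepsilon,0)$ plus a vector of norm at most $0.02\varepsilon$.
- Two leaves are at a distance in $(3.6\varepsilon,5\varepsilon)$.

All points outside the clump are more than $3$ away. So the neighbors of a leaf are exactly the $k$ hubs of its clump, and the neighbors of a hub lie in its clump.

**Neighbors of a connector.** Consider a connector $x$ in layer $i$ with vector $a$, and put

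$$K=(2-\varepsilon^2)^2+9+25\varepsilon^2+\varepsilon^4\|a\|^2\in(13,\,13.01).$$

| Point | Squared distance from $x$ |
|---|---|
| $z_{i,1}$ | $K$ |
| $y_{i+1,j}$ | $K+\varepsilon^4(D+2\langle a,b_j\rangle)$ |
| $z_{i,j}$ with $j\ge2$ | $K+\varepsilon^4(D+1)$ |
| $y_{i,j}$ or $z_{i+1,j}$ | at least $K+8\varepsilon^2$ |
| any other point | at least $13.5$ |

The last two entries exceed $K+\varepsilon^4(D+1)$. If $a$ is orthogonal to no vector of $\mathcal B$, then $N_k(x)$ is the set of hubs of clump $i$. Otherwise $N_k(x)$ contains $z_{i,1}$ and a leaf of clump $i+1$, and lies within those two clumps.

Call layer $i$ *live* if $\mathcal A_{i\bmod2}\times\mathcal B$ contains an orthogonal pair. We claim:

- **(F1)** If layer $i$ is live, then $H_4$ connects $z_{i,1}$ to $z_{i+1,1}$.
- **(F2)** If no two consecutive layers are live, then $\alpha^\star\le2$.

For (F1), pass through a connector and a leaf whose vectors are orthogonal. For (F2), each component of $H$ lies in the clumps and layers numbered $i$ and $i+1$, for some $i$, and so has diameter at most $7$. A path containing a connector has an edge longer than $3.5$. Any other path lies in one clump, of diameter at most $5\varepsilon$. It either has an edge longer than $3\varepsilon$ or consists of hubs. In every case its span is at most $2$.

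**Estimation.** Take $\mathcal A_0=\mathcal A_1=\mathcal A$. If an orthogonal pair exists, (F1) gives $\alpha^\star\ge T>2\gamma$. Otherwise (F2) gives $\alpha^\star\le2$. A $\gamma$-estimate distinguishes the two cases.

**Search.** Split $\mathcal A$ into halves $\mathcal A_0$ and $\mathcal A_1$. We discard one half without changing whether an orthogonal pair exists. Either choice is safe unless exactly one half takes part in an orthogonal pair.

In that case the promise holds by (F2). A correct output $u$ satisfies $u(z_{0,1},z_{T,1})\ge4T$. By the ultrametric inequality, some $i$ has

$$u(z_{i,1},z_{i+1,1})\ge4T>8\gamma.$$

By (F1), a live layer would make this value at most $4\cdot2\gamma$. So layer $i$ is not live, and $\mathcal A_{i\bmod2}$ can be discarded.

Accordingly, we run the algorithm for its allotted time and discard according to such an $i$, or arbitrarily if none is found. Taking the majority of $O(\log N)$ runs makes the error probability at most $1/N$. After $O(\log N)$ halvings one vector remains, and we test it directly.

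Both reductions take time $\tilde O(n^{2-2\theta-\delta})=O(N^{2-\delta/2})$, contradicting OVH. ∎

Thus a nearly fair dendrogram can be hard to find even when one is known to exist.

## 5 Matching Algorithms

### 5.1 Slab Cut Clustering (SCC)

SCC cuts space along a coarse grid and computes exact neighbors only near the cuts. Its *scales* are $t=1,2,4,\dots$, up to a bound on the diameter, so there are $O(\log n)$ of them.

A *$(t,\Delta)$-partition*, where $\Delta\ge1$, cuts no edge of $H_t$ and has parts of diameter at most $\Delta t$. Suppose we have one at every scale, with $\{V\}$ at the top. For $x\ne y$, let $u(x,y)=\Delta t$, where $t$ is the least scale such that $x$ and $y$ share a part at all scales from $t$ upward. This is a dominating ultrametric of slack at most $2\Delta$. Its dendrogram is obtained by refining the partitions from the top down.

Algorithm 1 finds one such partition. It takes a guess $a\ge2$ for the slack and an integer $g\ge1$.

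> **Algorithm 1: SlabCut$(t,a,g)$**
>
> 1. Tile each axis by the intervals $[6at(i-\frac12),6at(i+\frac12))$, $i\in\mathbb Z$. For each axis, choose a residue class of $i$ modulo $g$ whose intervals contain the coordinates of at most $n/g$ points.
> 2. Place a perpendicular hyperplane, called a *wall*, through the midpoint of each chosen interval. The walls divide space into half-open cubes of side $6atg$.
> 3. Let $Z$ and $W$ be the sets of points at distance less than $2at$ and $3at$ from a wall, respectively. Compute the induced graph $H_t[Z]$ from the distances within $W$.
> 4. If a component of $H_t[Z]$ has diameter greater than $at$, return **Infeasible**.
> 5. Make each component of $H_t[Z]$ that meets two cubes a part. Make the remaining points of each cube a part.

SCC tries $a=2,4,8,\dots$ until SlabCut succeeds at every scale, and then assembles the dendrogram.

**Theorem 5 (Euclidean Upper Bound).** *For every $k$ and $1\le\gamma\le n$, a $\gamma$-approximate dendrogram and a $\gamma$-estimate of a Euclidean input can be computed deterministically in time $\tilde O(n+n^2/\gamma^2)$.*

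*Proof.* If $\gamma<24\sqrt m$, use the exact algorithm. Otherwise run SCC with $g=\lfloor\gamma/(24\sqrt m)\rfloor$.

**Correctness.** For $x\in Z$ we have $B(x,t)\subseteq W$, so Step 3 can determine the neighbors of $x$ within distance $t$. By Lemma 1, the answer Infeasible implies $\alpha^\star>a$.

Suppose Step 5 is reached. Every point of a component that meets two cubes is within $at$ of a wall. All its $H_t$-neighbors therefore lie in $Z$, and so the component is a whole component of $H_t$. Every edge of $H_t$ between different cubes has both ends in $Z$, and hence belongs to such a component. The output is thus a $(t,6\sqrt m\,ag)$-partition.

At the first successful guess $a$, we get

$$a/2\le\alpha^\star\le\operatorname{slack}(u)\le12\sqrt m\,ag\le\gamma a/2.$$

So $u$ is $\gamma$-approximate, and $a/2$ is a $\gamma$-estimate.

**Runtime.** Since $\alpha^\star<n$, there are $O(\log^2n)$ calls. Each has $|W|\le mn/g$ and takes time $\tilde O(n+|W|^2)$. ∎

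### 5.2 Large Neighborhoods

Theorem 4 requires $k\gamma\ll n$. The next lemma shows that this restriction is necessary.

**Lemma 6 (Local Versus All-Pairs Slack).** *Every metric satisfies $\alpha^\star(d,n-1)\le(7n/k)\,\alpha^\star(d,k)$.*

*Proof.* Suppose $x$ and $y$ are joined by a chain with steps of length at most $t$. Choose such a chain $x_0,x_1,\dots$ with the fewest steps. The balls $B(x_i,t)$ and $B(x_j,t)$ are disjoint when $|i-j|\ge3$. So the number $\nu$ of indices with $|B(x_i,t)|>k$ is at most $3n/k$.

For every other index, $x_ix_{i+1}$ is an edge of $H_t$. Deleting at most $\nu$ steps therefore leaves at most $\nu+1$ paths in $H_t$. By Lemma 1,

$$d(x,y)\le(\nu+1)\,\alpha^\star(d,k)\,t+\nu t\le(7n/k)\,\alpha^\star(d,k)\,t.$$

Applying Lemma 1 with $k=n-1$ completes the proof. ∎

**Corollary 7 (Optimal Time Exponent).** *Assume OVH. Let $k=\lceil2n^\kappa\rceil$ and $\gamma=n^\theta$, with $0\le\kappa,\theta<1$. The infimum of the time exponents for computing a $\gamma$-approximate dendrogram of a Euclidean input is*

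$$\begin{cases}\max\{1,\,2-2\theta\}&\text{if }\kappa+\theta<1,\\ 1&\text{if }\kappa+\theta>1.\end{cases}$$

*Proof.* The output has size $\Omega(n)$, so the first case follows from Theorems 4 and 5. For the second case, [7, Theorem 1.1] computes a dominating ultrametric of all-pairs distortion $O(\sqrt{\log n})\,\alpha^\star(d,n-1)$ in time $O(nm+n\log^2n)$. By Lemma 6, its approximation factor for $k$ neighbors is $O(\sqrt{\log n}\cdot n/k)$, which is at most $\gamma$ for large $n$. ∎

### 5.3 Estimation from Distance Queries

In a general metric, we replace the walls by spheres around random landmarks. Dense regions receive a landmark quickly. Sparse regions need more landmarks, but there a long path can be certified from a subsample, because a ball with few points consists of neighbors of its center. Balancing the two costs matches Theorem 3.

**Theorem 8 (Query Upper Bound).** *For every $k$ and $1\le\gamma\le n$, a randomized algorithm computes a $\gamma$-estimate with $\tilde O\big(n^2/(\gamma\min\{k,\gamma\})\big)$ queries, independently of the aspect ratio.*

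The full proof is in Appendix A.

## 6 Conclusion and Future Work

We have determined the query complexity of estimating the minimal slack up to logarithmic factors. Under OVH, we have also determined the optimal time exponent for building a fair dendrogram in Euclidean space, away from the line $\kappa+\theta=1$. In both models, small neighborhoods are polynomially harder than the all-pairs problem.

The Euclidean lower bound does not cover $k=1$, and it relies on neighborhoods being exact, as they are in [12]. It remains open whether approximate or mutual neighborhoods permit faster Euclidean algorithms.

## Appendix A: Proof of Theorem 8

Assume $n$ is large, and put $L=\lceil20\ln n\rceil$ and $g=\gamma/16$. If $g<L^3$, query all pairs. Otherwise run one *trial* for each pair $(a,\mu)$ of powers of two with $1\le a\le n$ and $g\le\mu\le2n$. The parameters of a trial are

$$p=\min\Big\{1,\ \frac{L^3}g\Big(1+\frac\mu k\Big)\Big\},\qquad\eta=\frac{4L}{pg}\le\frac4{L^2},\qquad\ell=\Big\lceil\frac{Ln}\mu\Big\rceil.$$

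The trial makes the following independent choices:

- a sample $S$, containing each point independently with probability $p$;
- uniform landmarks $z_1,\dots,z_\ell\in V$;
- a uniform number $\xi\in[1,2]$.

**Zones.** Let $R$ range over $\{ga2^i:i\in\mathbb Z\}$. The *zone* $Z(R,\zeta)$ consists of the points $v\in V$ for which some index $i$ satisfies

$$|d(v,z_i)-\xi R|\le\zeta R\qquad\text{and}\qquad d(v,z_j)\ge(\xi-\zeta)R\ \text{ for all }j<i.$$

**Lemma 9 (Zone Bounds).**

*(a) Every point within $\zeta'R$ of $Z(R,\zeta)$ lies in $Z(R,\zeta+\zeta')$.*

*(b) For every $v$ and $0<\zeta\le1/2$, we have $\sum_R\Pr[v\in Z(R,\zeta)]\le6\zeta\ln n$.*

*Proof.* Part (a) is the triangle inequality. For (b), let $f(r)=\ln|B(v,r)|$. If $v\in Z(R,\zeta)$, then the first landmark in $B(v,(\xi+\zeta)R)$ is at distance at least $(\xi-\zeta)R$ from $v$. Given $\xi$, that landmark, if it exists, is uniform in the ball. So for almost every $\xi$, the probability is at most

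$$1-\frac{|B(v,(\xi-\zeta)R)|}{|B(v,(\xi+\zeta)R)|}\le f((\xi+\zeta)R)-f((\xi-\zeta)R).$$

Integrating over $\xi\in[1,2]$ gives at most $2\zeta\big(f(4R)-f(R/2)\big)$. The sum over $R$ telescopes to at most $6\zeta\ln n$. ∎

**Queries.** The trial first queries all distances between $S$ and the landmarks. These determine the set

$$W=S\cap\bigcup_RZ(R,2\eta).$$

It then queries all pairs in $W$. We have $\mathbb E|S|=pn$, and Lemma 9 gives $\mathbb E|W|\le48nL\ln n/g$. The trial is abandoned as soon as either set exceeds $100$ times its stated bound, which happens with probability at most $1/50$. Since $\mu\ge g$, the number of queries is

$$O\Big(pn\ell+\frac{n^2L^4}{g^2}\Big)=O\Big(L^4n^2\Big(\frac1{g^2}+\frac1{gk}\Big)\Big).$$

There are $O(\log^2n)$ trials, so the total is as claimed.

**Output.** A pair $(v,v')$ of distinct points of $S$ is *certified* if $v\in Z(R,\eta)$ and $d(v,v')\le\eta R$ for some $R$, and one of the following holds:

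- $p=1$ and $v'\in N_k(v)$;
- $p<1$ and $|S\cap B(v,d(v,v'))|\le pk/2$.

For $v\in Z(R,\eta)$, Lemma 9(a) gives $S\cap B(v,\eta R)\subseteq W$. So the queries determine which pairs are certified. The algorithm outputs the largest span of a path of certified pairs within one trial, ignoring orientation. It outputs $1$ if there is no such path.

**Soundness.** If $p<1$, then $pk\ge L^3$. There are at most $n^2$ distinct balls. By Chernoff bounds, with probability $1-o(1)$, the following holds in all such trials:

$(\ast)$ Every ball with more than $k$ points contains more than $pk/2$ points of $S$, and every ball with at most $k/4$ points contains at most $pk/2$.

Under $(\ast)$, every certified pair is an edge of $H$. By Lemma 1, the output is at most $\alpha^\star$.

**Completeness.** If $\alpha^\star\le\gamma$, any output of at least $1$ suffices. Otherwise choose the power of two $a$ with $8ga\le\alpha^\star<16ga$. Let $\Pi$ be a simple path in $H$ of span $\alpha^\star$. Let $t$ be the length of its longest edge, rounded up to a power of two, and put $R=gat$. The ends of $\Pi$ are more than $4R$ apart.

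Let $M$ be the number of points within $R$ of $\Pi$. Since $M\ge\alpha^\star\ge g$, there is a trial $(a,\mu)$ with $M\le\mu<2M$. In this trial, put

$$\tau=Lt/p,\qquad w=\eta R=4a\tau\le R.$$

Each of the following events has probability $1-o(1)$.

1. Some landmark is within $R$ of $\Pi$.
2. Every $\lfloor L/p\rfloor$ consecutive vertices of $\Pi$ include a point of $S$.
3. If $p<1$, no vertex $y$ of $\Pi$ with $|B(y,w)|>k/4$ lies in $Z(R,\eta)$.

The first two fail with probability at most $e^{-L/2}$ and $ne^{-L/2}$, respectively. For the third, choose a maximal family of such vertices $y$ whose balls $B(y,w)$ are disjoint. It has at most $4M/k$ members, and every such vertex is within $2w$ of a member. If event 3 fails, some member therefore lies in $Z(R,3\eta)$. When $p<1$ we have $\eta\le4k/(L^2\mu)$, so this has probability at most

$$\frac{4M}k\cdot18\eta\ln n\le\frac{288\ln n}{L^2}=o(1).$$

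Assume that these events and $(\ast)$ hold, and that the trial is not abandoned. Let $z_i$ be the first landmark within $\xi R$ of $\Pi$. The ball $B(z_i,\xi R)$ cannot contain both ends of $\Pi$, so some vertex $y$ of $\Pi$ has $|d(y,z_i)-\xi R|\le t$. All earlier landmarks are farther than $\xi R$ from $y$. Hence $y\in Z(R,t/R)\subseteq Z(R,\eta)$.

Walk along $\Pi$ from $y$ toward an end that is more than $2R$ away, and let $v_0,v_1,\dots$ be the sampled vertices encountered. By event 2, $d(y,v_0)\le\tau$, consecutive sampled vertices are within $\tau$ of each other, and the last one is within $\tau$ of the end. Since $2R-2\tau\ge a\tau$, there is a first index $J$ with $d(v_0,v_J)\ge a\tau$.

The points $v_0,\dots,v_J$ lie within $(a+2)\tau$ of $y$. Since $t+(a+2)\tau\le w$, they all belong to $Z(R,\eta)$.

- If $p=1$, consecutive points form edges of $H$, and each edge is certified in at least one orientation.
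- If $p<1$, then $B(v_j,\tau)\subseteq B(y,w)$ has at most $k/4$ points by event 3. So $(v_j,v_{j+1})$ is certified by $(\ast)$.

The certified path $v_0,\dots,v_J$ has span at least $a>\alpha^\star/\gamma$. The total failure probability is at most $1/50+o(1)$, which proves the theorem. ∎
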